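# The sharp threshold for integrative clustering of arbitrarily dependent data types

Claude

*Autonomous unpublished manuscript*

## Abstract

Different data types measured on the same subject need not have independent noise, and in high dimensions their dependence is hard to estimate. We determine how much can be gained by integrating them when this dependence is arbitrary and unknown. For fixed numbers of clusters and data types, and any dimensions, the answer is the value $S$ of an explicit quadratic program. A polynomial-time spectral method with learned weights recovers all labels of a sub-Gaussian mixture when $S\ge(8+\varepsilon)\log n$. For Gaussian noise, every method fails in the worst case when $S\le(8-\varepsilon)\log n$, and the minimax misclustering rate is $\exp\{-(1+o(1))S/8\}$. Our condition replaces the term of order $p$ in the separation required by Park, Xu and Zhao (2021) by one of order $\sqrt{p\log n/n}$. It also goes below the known sharp threshold for the best single data type. Data types of different dimensions, each insufficient alone, can together give exact recovery under every form of dependence.

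**Keywords:** Multi-view clustering; Unknown dependence; Exact recovery; Minimax rate

## 1 Introduction

Tumor subtypes are often sought from several molecular profiles of the same patients, such as RNA expression, miRNA expression and copy number. These data types, or views, differ in dimension and in the subtypes they distinguish. Park et al. (2021) proposed a multi-view spectral method that learns a weight for each view. Their main theorem states that it recovers the clusters of a sub-Gaussian mixture exactly if every cluster has, in some view, squared distance of order $p+\log n$ from all others. Here $p$ is the largest dimension and the noise level is one. The statement places no condition on the joint law of the views. This is valuable, because profiles taken from one specimen can share their noise.

Much more is known for a single view. Giraud and Verzelen (2019) obtained the right order of separation. For isotropic Gaussian noise, Ndaoud (2022) found the sharp threshold for two symmetric clusters; see also Abbe et al. (2022). Chen and Yang (2021) treated several clusters of equal size, and Chen and Yang (2026) obtained sharp error exponents and a refined recovery condition for unequal sizes. Lin et al. (2026) proved exact recovery for multi-kernel spectral clustering. Results for anisotropic mixtures (Giraud and Verzelen, 2019; Huang and Gu, 2025) can be applied to a fixed concatenation of jointly Gaussian views. To our knowledge, none of these works identifies the threshold or the optimal weights when the dependence between views is unrestricted.

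One might expect the answer to be the threshold of the best view. This is so when the centers are known, since a weaker view may be a noisy copy of a stronger one. The same phenomenon is familiar in the fusion of scalar estimates with unknown correlation (Julier and Uhlmann, 1997). In high dimensions, however, part of the error comes from estimating the centers. Two views can share this part only up to the smaller of their dimensions.

In this article, we turn this observation into a sharp threshold. Theorem 1 gives a procedure that attains it under any dependence, which may be non-Gaussian and may vary between subjects. Theorem 2 gives the matching lower bound. Proposition 1 measures the gain over the best view, which can approach a factor equal to the number of views.

## 2 Methods

### 2.1 Model

We observe $M$ views of $n$ subjects,
$$x_i^{(m)}=\mu^{(m)}_{f(i)}+z_i^{(m)}\in\mathbb R^{p_m},\qquad i\in[n],\ m\in[M],$$
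where $f(i)\in[K]$ is the label of subject $i$. Let $T_k=\{i:f(i)=k\}$ and $n_k=|T_k|$. Let $X^{(m)}$ be the $n\times p_m$ data matrix. The quantities $K\ge2$, $M$, $c_1>0$ and $\gamma\ge1$ are fixed. The centers and dimensions may depend on $n$ in any way. We assume the following.

**(A1)** $n_k\ge c_1n$ for every $k$.

**(A2)** The vectors $z_i=(z_i^{(1)},\dots,z_i^{(M)})$, $i\in[n]$, are independent. For each $i$ and $m$, the coordinates of $z_i^{(m)}$ are independent, have mean zero and variance $\sigma_m^2>0$, and satisfy $E\exp(tz_{ij}^{(m)}/\sigma_m)\le e^{\gamma^2t^2/2}$ for all real $t$.

Nothing is assumed about the joint law of the $M$ parts of $z_i$. Gaussian noise has $\gamma=1$. The error of an estimate is
$$\operatorname{err}(\hat f,f)=\min_\pi n^{-1}\#\{i:\pi(\hat f(i))\ne f(i)\},$$
where $\pi$ ranges over permutations of $[K]$. Exact recovery means that this error is zero.

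### 2.2 Weighting the views

For a pair of clusters $a\ne b$, put
$$\nu=\frac1{n_a}+\frac1{n_b},\qquad r_m=\nu p_m,\qquad \Delta_m=\frac{\|\mu_a^{(m)}-\mu_b^{(m)}\|}{\sigma_m}.$$
For weights $w\in[0,\infty)^M$, define
$$L(w)=\sum_mw_m\Delta_m^2,\qquad Q(w)=\gamma^2\Big(\sum_mw_m\Delta_m\Big)^2+\sum_{m,m'}w_mw_{m'}\min(r_m,r_{m'}).$$
The separation of the pair, and that of the mixture, are
$$S_{ab}=\max_{w\ge0}\{2L(w)-Q(w)\}=\max_{w\ge0,\,w\ne0}\frac{L(w)^2}{Q(w)},\qquad S=\min_{a\ne b}S_{ab}.\tag{1}$$

The first term of $Q$ accounts for the noise along the differences of the centers, which may be common to all views. The second accounts for estimating the centers. Using view $m$ alone gives the value
$$s_m=\frac{\Delta_m^4}{\gamma^2\Delta_m^2+r_m}.$$

**Lemma 1.** *The function $2L-Q$ attains its maximum on $w\ge 0$. Every maximizer satisfies $L(w)=Q(w)=S_{ab}$ and $w\in[0,1]^M$. Moreover, $\max_ms_m\le S_{ab}\le\sum_ms_m$, and*
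$$S_{ab}=\min\Big\{A^2+\int_0^\infty H'(r)^2\,dr:\ \Delta_m^2\le\gamma A\Delta_m+H(r_m)\text{ for all }m\Big\},\tag{2}$$
*where $A\ge0$ and $H$ is nondecreasing and absolutely continuous with $H(0)=0$. The value $S_{ab}$ is nondecreasing in each $\Delta_m$.*

### 2.3 Multi-view clustering

The procedure takes $K$, $\gamma$ and the $\sigma_m$ as inputs, and first divides view $m$ by $\sigma_m$. Section B.4 shows that, for exact recovery, $\sigma_m$ can be estimated when $p_m\to\infty$. Write $\lambda_k(\cdot)$ for the $k$th largest eigenvalue, and set
$$\tau_m=1+\sqrt{p_m/n},\qquad \hat\lambda_m=\lambda_{K+1}(X^{(m)}X^{(m)T}).$$

**Step 1: spectral initialization.** For a set $V$ of subjects, form
$$G=\sum_m\tau_m^{-1}X_V^{(m)}X_V^{(m)T},\qquad R=\{G-\lambda_{K+1}(G)I\}_+^{1/2},$$
where the subscript $+$ sets negative eigenvalues to zero. Cluster the rows of $R$ by a constant-factor approximation to $K$-means (Kanungo et al., 2004). Do this for $V=[n]$ and for every $V=[n]\setminus\{i\}$. Rename the labels of each leave-one-out run to agree as far as possible with the full run.

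**Step 2: weight learning.** Fix $i$. Let $\hat n_k$ and $\hat\mu_k^{(m)}$ be the sizes and sample means of the clusters found without subject $i$. For each pair $\{a,b\}$, put
$$\hat\nu=\hat n_a^{-1}+\hat n_b^{-1},\qquad \hat\Delta_m^2=\big(\|\hat\mu_a^{(m)}-\hat\mu_b^{(m)}\|^2-\hat\nu\hat\lambda_m\big)_+.$$
Define $\hat L$ and $\hat Q$ by substituting these estimates into $L$ and $Q$. Let $\hat w$ maximize $2\hat L-\hat Q$ over $w\ge0$.

**Step 3: assignment.** Compute
$$D_m=\frac12\Big\{\|x_i^{(m)}-\hat\mu_b^{(m)}\|^2-\frac{\hat\lambda_m}{\hat n_b}-\|x_i^{(m)}-\hat\mu_a^{(m)}\|^2+\frac{\hat\lambda_m}{\hat n_a}\Big\}.$$
Say that $a$ beats $b$ if $\sum_m\hat w_mD_m>0$. Let $\hat f(i)$ be the cluster that beats all others. If there is none, or if an estimated cluster is empty, choose $\hat f(i)$ arbitrarily.

All steps take polynomial time. Leave-one-out refinement with label matching follows Gao et al. (2017), and bias-corrected distances appear in Chan and Hall (2009). The new ingredient is the weighting rule (1).

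**Theorem 1.** *Assume (A1) and (A2), and fix $\varepsilon>0$. Let $\ell=\ell_n\to\infty$ with $\ell=o(n)$. If $S\ge(8+\varepsilon)\ell$, then*
$$E\operatorname{err}(\hat f,f)=o(e^{-\ell}),$$
*uniformly over the dimensions, centers, labels and joint noise laws. In particular, $\hat f$ achieves exact recovery with probability tending to one if*
$$S\ge(8+\varepsilon)\log n.\tag{3}$$

### 2.4 Optimality

Take any dimensions $p_m$, any sizes $n_k$ satisfying (A1), and any numbers $\delta_{ab}^{(m)}\ge0$, $a<b$. Let $\mathcal M$ be the class of models with these dimensions and sizes in which

- $\|\mu_a^{(m)}-\mu_b^{(m)}\|\ge\delta_{ab}^{(m)}$ for all $a<b$ and all $m$;
- the $z_i$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ has diagonal blocks $I_{p_1},\dots,I_{p_M}$.

Let $\mathcal M^+$ be the same class with each cluster size allowed to change by one. Let $S(\delta)$ be the value of $S$ for $\gamma=1$ and distances $\delta_{ab}^{(m)}$.

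**Theorem 2.** *Fix $\varepsilon\in(0,8)$. Suppose that $\ell\to\infty$, $\ell=o(n)$ and $S(\delta)\le(8-\varepsilon)\ell$. Then, for all large $n$,*
$$\inf_{\hat f}\sup_{\mathcal M^+}E\operatorname{err}(\hat f,f)\ge e^{-\ell}.$$
*If $\ell=\log n$, then also*
$$\sup_{\hat f}\inf_{\mathcal M}P\{\operatorname{err}(\hat f,f)=0\}\to0.$$
*Here $\hat f$ ranges over all estimators.*

By the monotonicity in Lemma 1, the two theorems match for every choice of dimensions and distance bounds. The threshold for exact recovery is $S(\delta)=8\log n$. When $1\ll S(\delta)\ll n$, the minimax error over $\mathcal M^+$ is $\exp\{-(1+o(1))S(\delta)/8\}$. The Supplementary Material contains all proofs.

## 3 Results

### 3.1 The gain from integration

**Proposition 1.** *Let $\gamma=1$, fix a pair $a\ne b$, and order the views so that $p_1\le\dots\le p_M$.*

*(i) We have*
$$S_{ab}\le\Big(1+\frac14\log\frac{p_M}{p_1}\Big)\max_ms_m.$$

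*(ii) Suppose that $p_m=\rho^{2(m-1)}p_1$ with $\rho>1$, and that $\Delta_m^4=sr_m$ with $s=o(r_1)$. Then $s_m=(1+o(1))s$ for every $m$, whereas*
$$S_{ab}=(1+o(1))\Big\{1+(M-1)\frac{\rho-1}{\rho+1}\Big\}s.$$

Views of equal dimension therefore give no guaranteed gain. Views of very different dimensions can give a factor close to $M$. Letting $\rho\downarrow1$ in (ii) shows that the constant $1/4$ in (i) is best possible.

For example, take two clusters and three Gaussian views of dimensions $p$, $9p$ and $81p$, with $p\gg n\log n$ and $s=5\log n$. By Theorem 2 with $M=1$, no method can guarantee exact recovery from any one view. Yet $S=(10+o(1))\log n$, so our procedure recovers all labels however the three views are coupled.

### 3.2 Other guarantees compared

Theorem 1 of Park et al. (2021) assumes $\|z_{ij}^{(m)}\|_{\psi_2}\le\psi\sigma_m$, cluster sizes of order $n$, and $M\le e^{3K}$. Thus $K$ and $M$ are bounded there too. With $\sigma=\max_m\sigma_m$ and $p=\max_mp_m$, it requires for every $a$ that
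$$\max_m\min_{b\ne a}\|\mu_a^{(m)}-\mu_b^{(m)}\|^2\ge8p\sigma^2+64\sigma^2\psi^2\log n/c.\tag{4}$$
The constant $c$ is unspecified, and the statement is preserved when $c$ is decreased, so we take $c\le1$.

Their tail condition gives (A2) with $\gamma^2=2\psi^2$. Indeed, let $Ez=0$ and $Ee^{z^2}\le2$. Then $Ee^{tz}\le e^{t^2}$, by $e^x\le x+e^{x^2}$ when $|t|\le1$ and by $tz\le t^2/4+z^2$ otherwise. Under (4), each pair has a view with $r_m=o(\Delta_m^2)$ and $\Delta_m^2\ge32\gamma^2\log n$. Hence (4) implies (3). In fact, (3) already holds if each pair has some view with
$$\Delta_m^2\ge(8+\varepsilon)\gamma^2\log n+\sqrt{(8+\varepsilon)\nu p_m\log n}.$$

For one Gaussian view, Theorem 3 of Chen and Yang (2026) gives exact recovery when $s_m\ge(8+\varepsilon)\log n$ for all pairs. This is (3) with $M=1$, and we claim no novelty for that case. For $M\ge2$, condition (3) holds whenever their condition holds in some view. The example above shows that it can also hold when their condition fails in every view.

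## 4 Discussion

We have found the exact recovery threshold and the error exponent for multi-view clustering under unrestricted dependence between views. In the least favorable model, the noise of each smaller view is contained in that of each larger view, and unknown rotations hide the correspondence. Integration can help even there.

The guarantee is for the procedure of Section 2.3, which uses the noise parameters as inputs. We make no claim about the nearest-neighbor kernel program of Park et al. (2021). The lower bound is minimax and concerns $\gamma=1$, so particular couplings or noise laws may be easier. Finally, $K$ and $M$ are fixed here, whereas Chen and Yang (2026) allow a growing $K$ for one view. We leave the extension to growing $K$ and $M$ open.

## Supplementary Material

Positive constants $c,C$ and the implied constants depend only on $K,M,c_1,\gamma,\varepsilon$ and the $K$-means approximation factor. Matrix norms without a subscript are operator norms.

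### A. The quadratic program

**Proof of Lemma 1.** Write $Q(w)=w^T\Gamma w$, where $\Gamma_{mm'}=\gamma^2\Delta_m\Delta_{m'}+\min(r_m,r_{m'})>0$. For $w\ge0$,
$$Q(w)\ge\sum_m\Gamma_{mm}w_m^2,\tag{5}$$
so the maximum is attained. At a maximizer, $(\Gamma w)_m\ge\Delta_m^2$, with equality if $w_m>0$. Hence $L(w)=Q(w)=S_{ab}$ and $w_m\le\Delta_m^2/\Gamma_{mm}\le1$. This gives $S_{ab}\le\sum_ms_m$. Weights supported on one view give $S_{ab}\ge s_m$.

Let $(A,H)$ be feasible in (2). For any $w\ge0$, the Cauchy–Schwarz inequality gives
$$L(w)\le A\gamma\sum_mw_m\Delta_m+\int H'(r)\sum_mw_m1\{r\le r_m\}\,dr\le\Big(A^2+\int H'^2\Big)^{1/2}Q(w)^{1/2}.$$
Thus $S_{ab}\le A^2+\int H'^2$. Conversely, for a maximizer $w$, take $A=\gamma\sum_mw_m\Delta_m$ and $H(r)=\sum_mw_m\min(r,r_m)$. This pair is feasible because $(\Gamma w)_m\ge\Delta_m^2$, and its value is $Q(w)=S_{ab}$.

Finally, $x^2-\gamma Ax$ is convex and vanishes at zero. A feasible pair therefore remains feasible when any $\Delta_m$ is decreased. ∎

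**Proof of Proposition 1.** (i) Let $s=\max_ms_m$, which we may assume positive. Define $d(r)>0$ by $d(r)^2=s/2+\sqrt{s^2/4+sr}$. Then $d^4=s(d^2+r)$, so $\Delta_m\le d(r_m)$.

Put $A=s/d(r_1)\le d(r_1)$. Let $H=d^2-Ad$ on $[r_1,r_M]$. Extend $H$ linearly to $H(0)=0$, and keep it constant beyond $r_M$. This pair is feasible in (2). From $r_1=d(r_1)^2\{d(r_1)^2-s\}/s$ we obtain $A^2+H(r_1)^2/r_1=s$. On $[r_1,r_M]$ we have $0\le H'\le(d^2)'\le\frac12\sqrt{s/r}$. Integrating $H'^2$ proves (i).

(ii) Since $\Delta_m^2=o(r_m)$, the first term of $Q$ is $o(1)$ times the second, uniformly in $w\ge0$. It can be dropped at the cost of a factor $1+o(1)$. With $r_0=\Delta_0=0$, the remaining concave quadratic is stationary when
$$\sum_{m'\ge m}w_{m'}=\frac{\Delta_m^2-\Delta_{m-1}^2}{r_m-r_{m-1}}\quad\text{for all }m.$$
These slopes are positive and decreasing because $\sqrt{sr}$ is increasing and concave. Hence the stationary point satisfies $w\ge0$. Its value is $\sum_m(\Delta_m^2-\Delta_{m-1}^2)^2/(r_m-r_{m-1})$, which equals the stated expression. ∎

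### B. Proof of Theorem 1

We work with the rescaled data. For use in Section B.4, we let the common variance in view $m$ be any $v_m\in[1/2,1]$. The coordinates still satisfy $Ee^{tz}\le e^{\gamma^2t^2/2}$, and $\Delta_m$ is the distance between the rescaled centers.

Say that $Y$ has *proxy* $s$ if $Ee^{tY}\le e^{s^2t^2/2}$ for all $t$. We use four standard facts.

**(F1)** By Hölder's inequality, a sum of arbitrarily dependent variables has proxy equal to the sum of their proxies. By Taylor expansion, a variable $Y$ with proxy $s\le1$ satisfies $\log Ee^Y\le EY^2/2+Cs^3$.

**(F2)** Let $B$ be an $N\times d$ matrix, $d\le n$, with independent, centered, isotropic rows of bounded sub-Gaussian norm. Then $\|B^TB-NI\|\le C(\sqrt{Nn}+n)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1).

**(F3)** Let $B$ be deterministic, with $\|B\|\le1$ and $\|B\|_F^2\le p$. Then $\|Bz_i^{(m)}\|^2\le p+C(\sqrt{p\ell}+\ell)$ with probability at least $1-2e^{-2\ell}$. This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

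**(F4)** For positive semidefinite $B_1,B_2$, the quantity $\|B_1^{1/2}-B_2^{1/2}\|_F^2$ is at most the nuclear norm of $B_1-B_2$ (Powers and Størmer, 1970).

#### B.1 The initial clustering

Let $Z_m$ be the noise matrix of view $m$, and let $\Pi_m$ project onto the span of its centers. As in Gao and Zhang (2022), we weight label errors by distances between centers.

**Lemma 2.** *There is an event $\Omega$, with $P(\Omega^c)\le4Me^{-n}$, on which for every $m$*
$$\|Z_mZ_m^T-\hat\lambda_mI\|\le Cn\tau_m,\qquad\|Z_m\Pi_m\|\le C\sqrt n,\qquad\|Z_m\|\le C\sqrt n\,\tau_m.\tag{6}$$
*On $\Omega$, each labeling $\tilde f$ from Step 1, suitably renamed, has $o(n)$ errors and satisfies*
$$\sum_{j\in V}\|\mu^{(m)}_{\tilde f(j)}-\mu^{(m)}_{f(j)}\|^2\le Cn\tau_m\quad\text{for every }m.\tag{7}$$

*Proof.* Let $\Omega$ be the event that $\|Z_mZ_m^T-v_mp_mI\|\le Cn\tau_m$ and $\|Z_m\Pi_m\|\le C\sqrt n$ for all $m$. Each $Z_m$ has independent entries, so (F2) gives the probability bound. We have
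$$X^{(m)}X^{(m)T}=X^{(m)}\Pi_mX^{(m)T}+Z_mZ_m^T-Z_m\Pi_mZ_m^T.$$
The first term is positive semidefinite of rank at most $K$. Weyl's inequality gives $|\hat\lambda_m-v_mp_m|\le Cn\tau_m$, and (6) follows.

Concatenate the matrices $\tau_m^{-1/2}X_V^{(m)}$ into $Y=\Theta+N$. Here $N$ is the noise, and row $j$ of $\Theta$ is the concatenated center $\theta_{f(j)}$. Let $\Pi$ project onto the span of the $\theta_k$, and put $Y_0=Y\Pi$. This span lies in the direct sum of the ranges of the $\Pi_m$. Hence $\|N\Pi\|\le C\sqrt n$ and $\|Y_0-\Theta\|_F^2\le Cn$.

The decomposition above, applied to $Y$, gives $G=Y_0Y_0^T+tI+E$ for a scalar $t$, with $\|E\|\le Cn$. Thus $\|G-\lambda_{K+1}(G)I-Y_0Y_0^T\|\le Cn$. The negative eigenvalues of $G-\lambda_{K+1}(G)I$ are therefore at least $-Cn$, and $\|R^2-Y_0Y_0^T\|\le Cn$. This difference has rank at most $2K$, so (F4) yields
$$\|R-(Y_0Y_0^T)^{1/2}\|_F^2\le Cn.$$

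The rows of $Y_0$ and of $(Y_0Y_0^T)^{1/2}$ have the same Gram matrix. Some linear isometry $\iota$ on the range of $\Pi$ therefore maps the former to the latter. Consequently $\sum_j\|R_j-\iota\theta_{f(j)}\|^2\le Cn$. The approximate $K$-means centers $\tilde\theta_k$ then satisfy
$$\sum_j\|\tilde\theta_{\tilde f(j)}-\iota\theta_{f(j)}\|^2\le Cn.$$
By (A1), each $\iota\theta_k$ is within distance $C$ of one of these centers.

By Lemma 1, every pair has a view with $s_m\ge8\ell/M$. In that view $\Delta_m^2\ge c\max(\ell,\sqrt{\ell r_m})$, so $\|\theta_a-\theta_b\|^2\ge c\sqrt\ell\to\infty$. The correspondence between true and estimated centers is thus a bijection. After renaming, $\sum_j\|\theta_{\tilde f(j)}-\theta_{f(j)}\|^2\le Cn$. This gives (7), and bounds the number of errors by $Cn/\sqrt\ell$. ∎

On $\Omega$, the matching in Step 1 consequently gives all runs the same correspondence with the true labels. We take it to be the identity.

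#### B.2 A tail bound under arbitrary dependence

Fix $i\in T_a$ and $b\ne a$. Put
$$u_m=\mu_a^{(m)}-\mu_b^{(m)},\qquad\omega=\frac{1_{T_a\setminus\{i\}}}{n_a}-\frac{1_{T_b}}{n_b},\qquad N_m=\langle z_i^{(m)},u_m+Z_m^T\omega\rangle.$$

**Lemma 3.** *For every fixed $\kappa\in(0,1)$, with probability $1-o(e^{-\ell})$,*
$$\Big|\sum_mw_mN_m\Big|\le(1+\kappa)^3\sqrt{2\ell\{Q(w)+1\}}\quad\text{for all }w\in[0,1]^M.$$

*Proof.* Define
$$\Sigma_{mm'}=\nu^{-1}\sum_j\omega_j^2\,E\big[z_j^{(m)}z_j^{(m')T}\big].$$
Since $\|\omega\|^2\le\nu$, the Cauchy–Schwarz inequality gives $\|\Sigma_{mm'}\|\le1$. This matrix has $p_m$ rows, so $\|\Sigma_{mm'}\|_F^2\le p_m$.

Let $\bar p_m=(1+\kappa)p_m+C_\kappa\ell$. By (F3), for large enough $C_\kappa$, the event
$$\mathcal E=\big\{\|z_i^{(m)}\|^2\le\bar p_m\text{ and }\|\Sigma_{mm'}z_i^{(m')}\|^2\le\bar p_m\text{ for all }m,m'\big\}$$
has probability $1-O(e^{-2\ell})$. It depends only on $z_i$. Since $\Sigma_{m'm}=\Sigma_{mm'}^T$, on $\mathcal E$ we have
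$$\langle z_i^{(m)},\Sigma_{mm'}z_i^{(m')}\rangle\le\min(\bar p_m,\bar p_{m'}).\tag{8}$$

Let $\bar Q$ be $Q$ with $p_m$ replaced by $\bar p_m$. Fix $w\ge0$ with $\bar Q(w)=1$, and put $\alpha=\sqrt{2\ell}$. Condition on a value of $z_i$ in $\mathcal E$. The variables
$$Y_j=\sum_mw_m\langle z_i^{(m)},z_j^{(m)}\rangle,\qquad j\ne i,$$
are then independent. By (F1) and (5), each has proxy $\gamma\sum_mw_m\sqrt{\bar p_m}\le\gamma\sqrt{M/\nu}$. Thus $\alpha\omega_jY_j$ has proxy $O(\sqrt{\ell/n})$. By (F1) and (8),
$$\log E\Big[\exp\Big(\pm\alpha\sum_{j\ne i}\omega_jY_j\Big)\,\Big|\,z_i\Big]\le\frac{\alpha^2\nu}2\sum_{m,m'}w_mw_{m'}\min(\bar p_m,\bar p_{m'})+O(\ell^{3/2}n^{-1/2}).$$

The right side does not depend on $z_i$, and its last term is $o(\ell)$. The remaining sum $\sum_mw_m\langle z_i^{(m)},u_m\rangle$ has proxy $\gamma\sum_mw_m\Delta_m$. Integrating over $z_i$ gives
$$E\Big[1_{\mathcal E}\exp\Big(\pm\alpha\sum_mw_mN_m\Big)\Big]\le e^{\ell+o(\ell)}.$$
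By Markov's inequality,
$$P\Big(\mathcal E,\ \Big|\sum_mw_mN_m\Big|>(1+\kappa)\alpha\Big)\le2e^{-(1+2\kappa)\ell+o(\ell)}.\tag{9}$$

Let $e_m$ be the coordinate vectors. In the coordinates $w_m\bar Q(e_m)^{1/2}$, the set $\{w\ge0:\bar Q(w)=1\}$ lies in $[0,1]^M$. It therefore contains an $\ell_1$-net of radius $\kappa$ and bounded size. Apply (9) to this net and to the vectors $e_m/\bar Q(e_m)^{1/2}$. By linearity and homogeneity, with probability $1-o(e^{-\ell})$,
$$\Big|\sum_mw_mN_m\Big|\le(1+\kappa)^2\alpha\,\bar Q(w)^{1/2}\quad\text{for all }w\ge0.$$
On $[0,1]^M$ we have $\bar Q\le(1+\kappa)Q+C_\kappa M^2\nu\ell$, and $\nu\ell\to0$. ∎

#### B.3 The refinement

Keep $i,a,b$ fixed, and work on $\Omega$. Let $\hat\omega_k\in\mathbb R^n$ be the indicator of the $k$th cluster found without $i$, divided by $\hat n_k$. In view $m$, write
$$\eta_k=\hat\mu_k^{(m)}-\mu_k^{(m)}=\beta_k+Z_m^T\hat\omega_k.$$
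The vector $\beta_k$ is the average of $\mu^{(m)}_{f(j)}-\mu_k^{(m)}$ over that cluster. It lies in the range of $\Pi_m$, and $\|\beta_k\|^2\le C\tau_m$ by (7) and Jensen's inequality. Since $\|\hat\omega_k\|^2\le C/n$, (6) gives
$$|\langle u_m,\eta_k\rangle|\le C\Delta_m\sqrt{\tau_m},\qquad\big|\langle\eta_k,\eta_{k'}\rangle-1\{k=k'\}\hat\lambda_m/\hat n_k\big|\le C\tau_m.$$

Put $\hat u_m=u_m+\eta_a-\eta_b$. Expanding the squares in Steps 2 and 3, we obtain
$$|\hat\Delta_m^2-\Delta_m^2|+\big|D_m-\tfrac12\Delta_m^2-\langle z_i^{(m)},\hat u_m\rangle\big|\le C(\Delta_m\sqrt{\tau_m}+\tau_m).\tag{10}$$
Considering the cases $\Delta_m\ge\sqrt{\tau_m}$ and $\Delta_m<\sqrt{\tau_m}$ separately, we also get $|\hat\Delta_m-\Delta_m|\le C\sqrt{\tau_m}$.

*The learned weights.* Let $w\in[0,1]^M$, and omit the argument $w$. From $\tau_m\le1+\sqrt{r_m}$, (5) and the Cauchy–Schwarz inequality,
$$\sum_mw_m\tau_m\le C(1+Q^{1/2}),\qquad\sum_mw_m\sqrt{\tau_m}\le C(1+Q^{1/4}).\tag{11}$$
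The $w$-weighted sum of the right side of (10) is therefore at most
$$C\{L^{1/2}(1+Q^{1/4})+1+Q^{1/2}\}.\tag{12}$$
In particular, (12) bounds $|\hat L-L|$. Since $\hat\nu/\nu\to1$, we also have
$$|\hat Q^{1/2}-Q^{1/2}|\le C(1+Q^{1/4})+o(1)Q^{1/2}.\tag{13}$$

Let $\hat S=\max(2\hat L-\hat Q)$. By Lemma 1, these bounds apply to the maximizers of both programs. At a maximizer of $2L-Q$ we have $L=Q=S_{ab}\to\infty$, so $\hat S\ge(1-o(1))S_{ab}$. At $\hat w$ we have $\hat L=\hat Q=\hat S$. Hence (13) gives $Q(\hat w)=(1+o(1))\hat S$, and then (12) gives $L(\hat w)=(1+o(1))\hat S$. By (10),
$$\sum_m\hat w_mD_m=\big(\tfrac12+o(1)\big)\hat S+\sum_m\hat w_m\langle z_i^{(m)},\hat u_m\rangle.\tag{14}$$

*The effect of wrong initial labels.* Let $g_m=\hat u_m-u_m-Z_m^T\omega$. There are $o(n)$ wrong labels, so $\|\hat\omega_a-\hat\omega_b-\omega\|=o(n^{-1/2})$. By (6), $\|g_m\|\le C\sqrt{\tau_m}+o(\tau_m)$. Then (11) gives $\sum_m\hat w_m\|g_m\|=o(\hat S^{1/2})$.

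For each of the $K!$ fixed renamings of the leave-one-out labels, $g_m$ is a function of the other subjects, and so is independent of $z_i$. A union bound, without conditioning on $\Omega$, shows that with probability $1-O(e^{-2\ell})$,
$$|\langle z_i^{(m)},g_m\rangle|\le2\gamma\sqrt\ell\,\|g_m\|$$
for all $m$ and all renamings. These terms then contribute $o(\hat S)$ to (14).

*Conclusion.* Lemma 3 holds for all weights simultaneously, so it applies to $\hat w$. On $\Omega$, outside an event of probability $o(e^{-\ell})$,
$$\sum_m\hat w_mD_m\ge\hat S\Big\{\frac12-(1+\kappa)^3\sqrt{\frac2{8+\varepsilon}}-o(1)\Big\}.$$
This is positive for large $n$ if $\kappa$ is small in terms of $\varepsilon$. Take a union bound over $b$, average over $i$, and add $P(\Omega^c)$. This gives $E\operatorname{err}(\hat f,f)=o(e^{-\ell})$. For $\ell=\log n$, exact recovery follows from $P(\operatorname{err}>0)\le nE\operatorname{err}$. ∎

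#### B.4 Unknown noise levels

Suppose that $p_m\to\infty$. On the unscaled data, define
$$\hat\sigma_m^2=(np_m)^{-1}\sum_{k>K}\lambda_k(X^{(m)}X^{(m)T}).$$
By the Eckart–Young theorem, the sum lies between $\|Z_m\|_F^2-2K\|Z_m\|^2$ and $\|Z_m\|_F^2$. Hence $\hat\sigma_m/\sigma_m\to1$ in probability.

Fix a small $\kappa>0$, and rescale by $(1+\kappa)\hat\sigma_m$ rounded up to an integer power of $1+\kappa$. With probability tending to one, this is one of at most four deterministic numbers in $[\sigma_m,(1+\kappa)^3\sigma_m]$. Each choice gives $v_m\in[1/2,1]$. By (1) and monotonicity, $S$ decreases by a factor of at most $(1+\kappa)^{12}$. For $\kappa$ small in terms of $\varepsilon$, a union bound over these choices gives exact recovery under (3).

### C. Proof of Theorem 2

It suffices to prove each claim along a further subsequence of any subsequence. We may therefore assume that the pair $(1,2)$ attains $S(\delta)$ and that $p_1\le\dots\le p_M$. We may also assume that all ratios $r_m/\ell$ and $r_m/r_{m'}$ converge in $[0,\infty]$. Here $\nu$ and $r_m$ refer to the pair $(1,2)$.

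#### C.1 Choice of the distances

Take a minimizer $(A,H)$ in (2) for the distances $\delta_{12}^{(m)}$, and increase $A^2$ by $\varepsilon\ell/2$. The pair remains feasible, and
$$A^2\ge\varepsilon\ell/2,\qquad A^2+\int H'^2\le(8-\varepsilon/2)\ell,\qquad H(r)\le\sqrt{8\ell r}.$$
Let $d(r)=A/2+\sqrt{A^2/4+H(r)}$. Then $d^2-Ad=H$ and $A\le d\le A+\sqrt H$. Feasibility gives $\delta_{12}^{(m)}\le d(r_m)$.

Put the views with $r_m=o(\ell)$ in group $0$. Divide the others into consecutive groups $1,\dots,J$, placing two views together when $r_m/r_{m'}\to1$. Let $p_g^-$ and $p_g^+$ be the smallest and largest dimensions in group $g$. If group $0$ is empty, set $p_0^+=1$. Define
$$\bar r_g=\nu p_g^+,\qquad d_g=d(\bar r_g),\qquad h_g=d_g(d_g-d_0).$$
For $g\ge1$, let $q_g=p_g^--p_{g-1}^+$. The grouping ensures that
$$\nu q_g=(1+o(1))(\bar r_g-\bar r_{g-1})\asymp\bar r_g,\qquad q_g\ge cn\ell,\qquad d_g^2\le C\sqrt{\ell\bar r_g}\le C\bar r_g.\tag{15}$$

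Since $H(\bar r_0)=o(\ell)$, we have $d_0=A+o(\sqrt\ell)$. Also $h_g=H(\bar r_g)-d_g(d_0-A)$. Therefore
$$h_g-h_{g-1}=H(\bar r_g)-H(\bar r_{g-1})+o(\sqrt{\ell\bar r_g}).$$
Put
$$a_g=\frac{(h_g-h_{g-1})^2}{\nu q_g},\qquad S'=d_0^2+\sum_{g=1}^Ja_g.$$
The Cauchy–Schwarz inequality on each interval $[\bar r_{g-1},\bar r_g]$ now gives
$$\varepsilon\ell/2\le S'\le(8-\varepsilon/2+o(1))\ell.\tag{16}$$

#### C.2 The least favorable coupling

Fix the sets $T_3,\dots,T_K$. Give these clusters deterministic centers, far enough from the origin and from each other to satisfy all distance constraints that involve them. Let $\mathcal L_0$ be the set of labelings that divide the remaining subjects into clusters $1$ and $2$ with sizes $(n_1,n_2)$. Define $\mathcal L_1$ likewise with sizes $(n_1-1,n_2+1)$. Then $|\mathcal L_1|/|\mathcal L_0|=n_1/(n_2+1)\le C$.

For $f\in\mathcal L_0\cup\mathcal L_1$, define $t=t(f)\in\mathbb R^n$ to be $1/(\nu n_1)$ on $T_1$, $-1/(\nu n_2)$ on $T_2$, and zero elsewhere. This centering is also used by Chen and Yang (2026). The two nonzero values differ by one, and $\|t\|^2=1/\nu$ on $\mathcal L_0$.

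Let $\xi,\zeta_2,\zeta_3,\dots$ be independent $N(0,I_n)$ vectors, and put $y_g=d_gt+\xi$. Independently, let $O_1,\dots,O_M$ be independent Haar orthogonal matrices. For a view $m$ in group $g$, let $X^{(m)}$ be
$$[\,y_g,\zeta_2,\dots,\zeta_{p_m}\,]\,O_m,$$
with the fixed centers added to the rows in $T_3,\dots,T_K$. Given the $O_m$, this is a model in $\mathcal M$ when $f\in\mathcal L_0$, and in $\mathcal M^+$ when $f\in\mathcal L_1$. It suffices to bound the performance of an estimator averaged over the $O_m$ and the labels.

For $g\ge1$, define
$$W_g=\sum_{p_{g-1}^+<k\le p_g^-}\zeta_k\zeta_k^T,\qquad F_g=W_g+y_gy_g^T-y_{g-1}y_{g-1}^T.$$
The $W_g$ are independent Wishart matrices with $q_g\ge n$ degrees of freedom.

For a fixed matrix $B$, the law of $BO_m$ depends only on $BB^T$. The Gram matrix of $[y_g,\zeta_2,\dots,\zeta_{p_m}]$ equals $y_0y_0^T+F_1+\dots+F_g$, plus terms $\zeta_k\zeta_k^T$ that occur in none of the Wishart matrices. The data can therefore be simulated from $(y_0,F_1,\dots,F_J)$ without knowing $f$. We give these variables to the estimator and allow it to randomize.

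Since $y_g=y_0+(d_g-d_0)t$, their joint density is
$$\phi_f=\varphi(y_0-d_0t)\prod_{g=1}^J\mathcal W_{q_g}\big(F_g-y_gy_g^T+y_{g-1}y_{g-1}^T\big).\tag{17}$$
Here $\varphi$ is the $N(0,I_n)$ density and $\mathcal W_q$ is the Wishart density.

#### C.3 Changing one label

Fix $f\in\mathcal L_0$. For $i\in T_1$, let $f^i$ move subject $i$ to cluster $2$, and let $\Lambda_i=\phi_{f^i}/\phi_f$.

**Lemma 4.** *For every $i\in T_1$, $P_f(\Lambda_i\ge1)\ge e^{-S'/8-o(\ell)}$. If $\ell=\log n$, then $P_f(\max_{i\in T_1}\Lambda_i\ge n^c)\to1$ for some $c>0$.*

*Proof.* Choose $\mathcal I\subset T_1$ with $\lceil n/\ell\rceil$ elements. By symmetry it suffices to consider $i\in\mathcal I$. Let $\bar t$ be $t$ with its entries in $\mathcal I$ set to zero, so that $\|t-\bar t\|=o(\|t\|)$. Put
$$b_g=\frac{h_g-h_{g-1}}{q_g},\qquad U_i=-d_0\xi_i-\sum_{g=1}^Jb_g(W_g\bar t)_i.$$
By (F2) and (15), with probability $1-O(e^{-n})$,
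$$\|\xi\|\le C\sqrt n,\qquad\|W_g/q_g-I\|=O(\ell^{-1/2})\quad\text{for all }g\ge1.\tag{18}$$

Condition on the coordinates of all $\zeta_k$ outside $\mathcal I$. The $U_i$, $i\in\mathcal I$, are then i.i.d. centered normal variables with variance $d_0^2+\sum_gb_g^2\,\bar t^TW_g\bar t$. By (18), this variance is $(1+o(1))S'$ with probability $1-O(e^{-n})$.

We claim that for each $i\in\mathcal I$, with probability $1-O(e^{-2\ell})$,
$$\log\Lambda_i=U_i-S'/2+o(\ell),\tag{19}$$
where the bound on the remainder is deterministic and does not depend on $i$. The estimates in the proof of (19) all hold with this probability.

Changing $f$ to $f^i$ replaces $t$ by $t-e_i$. The first factor in (17) thus contributes $-d_0\xi_i-d_0^2/2$ to $\log\Lambda_i$.

In the $g$th Wishart factor, only row and column $i$ of the argument $W_g$ change. Let $B$ be $W_g$ with this row and column deleted. Let $v$ be column $i$ without its diagonal entry, and put $\chi=(W_g)_{ii}-v^TB^{-1}v$. By orthogonal projection of a Gaussian vector, $v$ is $N(0,B)$ given $B$, and $\chi$ is an independent chi-square variable with $q_g-n+1$ degrees of freedom. Write $k$ for the density of $\chi$. The change of variables from $W_g$ to $(B,v,\chi)$ has Jacobian one.

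Since $y_g$ is replaced by $y_g-(d_g-d_0)e_i$, the vector $v$ is replaced by $v+u$, where
$$u=\big\{(h_g-h_{g-1})t+(d_g-d_{g-1})\xi\big\}_{-i}.$$
As $|\xi_i|\le2\sqrt\ell$, the diagonal entry changes by $O(d_g^2+\ell)$. The contribution of this factor to $\log\Lambda_i$ is
$$-u^TB^{-1}v-\tfrac12u^TB^{-1}u+\log\{k(\chi')/k(\chi)\},\tag{20}$$
where
$$\chi'=\chi-2u^TB^{-1}v-u^TB^{-1}u+O(d_g^2+\ell).$$

We estimate the three terms in (20). We have $\|(h_g-h_{g-1})t\|^2=q_ga_g=O(q_g\ell)$. By (15) and (18), $\|(d_g-d_{g-1})\xi\|^2=O(q_g)$. Using (18) again,
$$u^TB^{-1}u=a_g+o(\ell),\qquad\|B^{-1}u-b_g\bar t_{-i}\|=o(\sqrt{\ell/q_g}).$$
These two estimates involve only $(B,\xi)$. Given $(B,\xi)$, the variable $(B^{-1}u-b_g\bar t_{-i})^Tv$ is thus centered normal with variance $o(\ell)$. Hence
$$u^TB^{-1}v=b_g(W_g\bar t)_i+o(\ell).$$

Similarly, $u^TB^{-1}v$ is conditionally centered normal with variance $O(\ell)$, so it is $O(\ell)$. By (15), it follows that $\chi'-\chi=O(\sqrt{q_g\ell/n})$. By the chi-square tail bound, $\chi$ and $\chi'$ both lie within $C\sqrt{q_g\ell}$ of $q_g-n+1$. In particular, both are positive. On that interval,
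$$(\log k)'(x)=\frac{q_g-n-1}{2x}-\frac12=O(\sqrt{\ell/q_g}).$$
The last term in (20) is therefore $O(\ell/\sqrt n)$. Summing over $g$ proves (19).

By (16), (19) and the lower bound for normal tails,
$$P_f(\Lambda_i\ge1)\ge e^{-S'/8-o(\ell)}-O(e^{-2\ell}),$$
which gives the first assertion.

If $\ell=\log n$, then (19) holds for all $i\in\mathcal I$ with probability tending to one. Conditional independence gives $\max_{i\in\mathcal I}U_i=(1+o_P(1))\sqrt{2S'\ell}$. By (16), $\sqrt{2S'\ell}-S'/2$ is at least a positive constant times $\ell$. This gives the second assertion. ∎

#### C.4 Completion of the proof

We finish by comparing labelings that differ in one subject, in the spirit of local arguments for block models (Abbe et al., 2016). By symmetry, the probabilities in Lemma 4 are the same for all $f\in\mathcal L_0$.

*Exact recovery.* Let $\mathcal A_f$ be the event that the estimated partition is that of $f$. By change of measure,
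$$\sum_{f\in\mathcal L_0}E_f\Big[1_{\mathcal A_f}\sum_{i:f(i)=1}\Lambda_i\Big]\le\sum_{f\in\mathcal L_0}\ \sum_{i:f(i)=1}P_{f^i}(\mathcal A_f)\le|\mathcal L_1|.$$
For the last inequality, fix $f'\in\mathcal L_1$. The pairs $(f,i)$ with $f^i=f'$ give distinct partitions, so their events $\mathcal A_f$ are disjoint. Lemma 4 now yields
$$|\mathcal L_0|^{-1}\sum_{f\in\mathcal L_0}P_f(\mathcal A_f)\le o(1)+Cn^{-c}\to0.$$

*Expected error.* Call subject $i$ *missed* under $f$ if either $\operatorname{err}(\hat f,f)\ge c_1/4$, or $i$ is mislabeled under the optimal renaming of $\hat f$. At most $4n\operatorname{err}(\hat f,f)/c_1$ subjects are missed.

Suppose that the errors relative to $f$ and $f^i$ are both below $c_1/4$. The two optimally renamed versions of $\hat f$ then differ on at most $c_1n/2+1$ subjects. Every estimated cluster has at least $3c_1n/4$ members, so the two renamings coincide for large $n$. It follows that $i$ is always missed under at least one of $f$ and $f^i$. Therefore
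$$P_f(i\text{ missed})+P_{f^i}(i\text{ missed})\ge\int\min(\phi_f,\phi_{f^i})\ge P_f(\Lambda_i\ge1).$$
Summing over $f\in\mathcal L_0$ and $i\in T_1$ gives
$$(|\mathcal L_0|+|\mathcal L_1|)\,\frac{4n}{c_1}\,\sup_{\mathcal M^+}E\operatorname{err}(\hat f,f)\ge|\mathcal L_0|\,n_1\,e^{-S'/8-o(\ell)}.$$
By (16), the supremum is at least $e^{-\ell}$ for all large $n$. ∎
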